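\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\title{Equiangular Tight Frames with Small Three-Erasure Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoffman and Solazzo showed that a non-trivial complex equiangular tight frame (ETF) has the same error for every choice of three erasures exactly when it comes from a skew conference matrix. We replace their equality by a one-sided inequality. If the normalized triple products of a non-trivial ETF have real part at most its coherence, then the ETF rounds entrywise to a skew conference frame, or comes from a doubly regular tournament, or is the Hesse frame of nine vectors in $\mathbb{C}^3$. The last two classes meet the threshold exactly, and they are the only ETFs of their sizes that are optimal for three erasures. We also determine, for each $m$, all Parseval frames whose error is the same for every choice of $m$ erasures, assuming neither equal norms nor equiangularity.
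\end{abstract}

\section{Introduction}

When equiangular tight frames (ETFs) of a given size exist, they are the optimal frames for two erasures \cite{HP,SH}. Three erasures do not distinguish between real ETFs of the same size \cite{BP}. Hoffman and Solazzo \cite{HS} found that they do distinguish between complex ones. The main theorem of \cite{HS} says that a non-trivial ETF has the same error for all triples of erasures if and only if it comes from a skew conference matrix. Later classifications of this kind also start from exact hypotheses, such as cospectral principal submatrices \cite{ABS}, singular principal submatrices of a real matrix \cite{BDSS}, or a symmetry group transitive on triples \cite{King}.

Our main result, Theorem \ref{main}, assumes only that the \emph{worst} three-erasure error does not exceed an explicit threshold. Strictly below the threshold, a non-trivial ETF must have redundancy two, and rounding its entries produces a skew conference matrix. At the threshold exactly two more kinds of frames appear: the frames of $2k-1$ vectors in $\mathbb{C}^k$ constructed by Renes \cite{Renes} and Strohmer \cite{Str}, and one frame of nine vectors in $\mathbb{C}^3$. This holds in every dimension and contains the theorem of \cite{HS}. It also identifies the ETFs that are optimal for three erasures for an infinite family of sizes at which the errors cannot all be equal. A second result, Theorem \ref{onem}, removes the assumptions of equal norms and equiangularity from the theorem of \cite{HS} and extends it to any number of erasures.

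Section 2 fixes notation and states the known facts that we use. Section 3 contains the examples, the theorems and their proofs.

\section{Preliminaries}

We follow the terminology of \cite{BP,HS,HP}. An {\bf $(n,k)$-frame} is a Parseval frame of $n$ vectors in $\mathbb{C}^k$, where $1\le k<n$. Real frames are included as a special case. The analysis operator $V$ is an isometry, so $P=VV^*$ is a projection of rank $k$. We write $M_S$ for the compression of a matrix $M$ to the rows and columns in $S$, $J$ for the all-ones matrix, and $\one$ for the all-ones vector. Real parts, imaginary parts and conjugates of matrices are taken entrywise.

If the coefficients indexed by $S$ are erased, the error operator is $V^*DV$, where $D$ is the coordinate projection onto $S$. Its norm is $\|P_S\|$.

\begin{defn}
For an $(n,k)$-frame $F$ put $e_m^\infty(F)=\max_{|S|=m}\|P_S\|$. The frame is {\bf $m$-uniform} if $\|P_S\|$ is the same for all $S$ of size $m$. It is {\bf $m_c$-uniform} if it is $\ell$-uniform for every $\ell\le m$.
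\end{defn}

The $2_c$-uniform frames are the ETFs. For these,
$$P=\frac kn I+c_{n,k}Q,\qquad c_{n,k}=\sqrt{\frac{k(n-k)}{n^2(n-1)}},$$
where $Q$ is a {\bf Seidel matrix}: it is Hermitian, with zero diagonal and unimodular entries elsewhere. The {\bf coherence} of the ETF is
$$w=\frac nk\,c_{n,k}=\sqrt{\frac{n-k}{k(n-1)}}.$$

\begin{thm}[\cite{HP}]
A Seidel matrix $Q$ belongs to an ETF if and only if $Q^2=(n-1)I+\mu Q$ for a real number $\mu$, if and only if $Q$ has exactly two eigenvalues. In that case the eigenvalues and $\mu$ are
\begin{equation}\label{param}
\lambda_1=-1/w,\qquad \lambda_2=(n-1)w,\qquad \mu=(n-1)w-1/w.
\end{equation}
\end{thm}

An ETF is {\bf non-trivial} if $2\le k\le n-2$. The first part of the next theorem is Gerzon's bound \cite{LS}. The second is due to Fickus, Jasper and Mixon \cite[Theorem 1]{FJM}.

\begin{thm}\label{gerzon}
A non-trivial ETF satisfies $n\le k^2$. Moreover, either $n=k^2$ or $n\le k^2-k+1$.
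\end{thm}

Since $-Q$ belongs to an ETF in dimension $n-k$, the same holds with $n-k$ in place of $k$.

\begin{defn}
The {\bf triple products} of a Seidel matrix $Q$ are the numbers $T_{abc}=q_{ab}q_{bc}q_{ca}$, for distinct $a,b,c$. For an ETF $F$ with Seidel matrix $Q$, let $\tau(F)=\max\Re T_{abc}$.
\end{defn}

A triple product is unchanged by even permutations of its indices and is conjugated by odd ones. For an ETF we have
\begin{equation}\label{basic}
T_{abc}=T_{abx}T_{bcx}T_{cax},\qquad \sum_{x\ne a,b}T_{abx}=q_{ab}(Q^2)_{ba}=\mu .
\end{equation}
Two Seidel matrices are {\bf switching equivalent} if they agree after a permutation of the indices and conjugation by a diagonal unitary. Such a conjugation preserves triple products, and a suitable one brings $Q$ to the {\bf standard form}
$$Q=\begin{bmatrix}0&\one^T\\ \one&Q_0\end{bmatrix}.$$
The off-diagonal entries of $Q_0$ are the numbers $T_{1ab}$. Thus the triple products determine the switching class.

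Finally, $Q-\lambda_1I$ and $\lambda_2I-Q$ are positive semidefinite of ranks $k$ and $n-k$. Their Schur complements
\begin{equation}\label{schur}
B=Q_0+w^{-1}I-wJ,\qquad B'=\lambda_2I-Q_0-\lambda_2^{-1}J
\end{equation}
are therefore positive semidefinite of ranks $k-1$ and $n-k-1$. Taking the real or imaginary part of a matrix at most doubles its rank. This observation is applied to $B$ in \cite{FJM}, and we will use it for both matrices.

\section{Results}

A {\bf skew conference matrix} is a real skew-symmetric $n\times n$ matrix $A$ with off-diagonal entries $\pm1$ and $A^2=-(n-1)I$. Equivalently, $I+A$ is a skew Hadamard matrix, so $4$ divides $n$ when $n>2$. We call an ETF a {\bf skew conference frame} if its Seidel matrix is switching equivalent to such a matrix $iA$. These frames have $n=2k$, and all their triple products are $\pm i$. Here is the theorem we will strengthen.

\begin{thm}[Theorem 3.10 of \cite{HS}]\label{old}
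A non-trivial ETF is $3$-uniform if and only if it is a skew conference frame.
\end{thm}

We do not use Theorem \ref{old} in our proofs. We do use the following calculation, which also underlies \cite{HS}.

\begin{prop}\label{error}
For an ETF, $\|P_{\{a,b,c\}}\|=\frac kn+2c_{n,k}\cos\left(\frac13\arccos\Re T_{abc}\right)$. In particular, for fixed $n$ and $k$, $e_3^\infty(F)$ is a strictly increasing function of $\tau(F)$.
\end{prop}

\begin{proof}
The characteristic polynomial of $Q_{\{a,b,c\}}$ is $x^3-3x-2\Re T_{abc}$. Substitute $x=2\cos\phi$.
\end{proof}

By (\ref{basic}), $\tau(F)\ge\mu/(n-2)$, with equality exactly when $F$ is $3$-uniform. Theorem \ref{old} describes this case of equality. Since $\mu/(n-2)<w$ by (\ref{param}), the condition $\tau(F)\le w$ is weaker. The next two examples are known frames which have $\tau(F)=w$.

\begin{exmp}\label{tournament}
Let $n\ge7$, and let $S$ be a real skew-symmetric $n\times n$ matrix with off-diagonal entries $\pm1$ and $S^2=J-nI$. These are the sign matrices of doubly regular tournaments. They satisfy $S\one=0$, and bordering by $\one^T$ and $-\one$ shows that one exists exactly when a skew conference matrix of order $n+1$ does. Following \cite{Renes,Str}, put
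$$Q=\frac{1}{\sqrt{n+1}}\left(J-I+i\sqrt n\,S\right).$$
Since $(J+i\sqrt nS)^2=n^2I$, this Seidel matrix belongs to an ETF with $w=1/\sqrt{n+1}$ and $n=2k-1$. We call any ETF in its switching class a {\bf tournament frame}. With $\omega=w+i\sqrt{1-w^2}$, transitive triples have triple product $\omega^{\pm1}$ and cyclic triples have $\omega^{\pm3}$. The real parts are $w$ and $4w^3-3w$, so $\tau=w$. Paley tournaments give such frames for all prime powers $n\equiv3\pmod 4$ with $n\ge7$.
\end{exmp}

\begin{exmp}\label{hesse}
Let $\zeta=e^{2\pi i/3}$ and $H=(\zeta^{\det(a,b)})_{a,b\in\mathbb{Z}_3^2}$. Then $H^2=9I$, so $Q=I-H$ is a Seidel matrix with eigenvalues $-2$ and $4$. Its switching class is that of the classical {\bf Hesse frame}, with $(n,k)=(9,3)$ and $w=1/2$. Here $T_{abc}=-\zeta^{\det(b-a,c-a)}$, so again $\tau=w$.
\end{exmp}

Our main theorem says that, apart from perturbations of skew conference frames, nothing else has $\tau\le w$.

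\begin{thm}\label{main}
Let $F$ be a non-trivial ETF with $\tau(F)\le w$, that is, with
$$e_3^\infty(F)\le\frac kn+2c_{n,k}\cos\left(\tfrac13\arccos w\right).$$
Then one of the following holds.
\begin{enumerate}
\item $n=2k$, and $F$ rounds to a skew conference frame. Precisely, put $Q$ in standard form and replace each off-diagonal entry of $Q_0$ by the nearer of $i$ and $-i$. The result $\widehat Q$ is the Seidel matrix of a skew conference frame, and $|q_{ab}-\widehat q_{ab}|\le3\arcsin\tau(F)$ for all $a,b$.
\item $n=2k-1$, and $F$ is a tournament frame.
\item $(n,k)=(9,3)$, and $F$ is the Hesse frame.
\end{enumerate}
\end{thm}

The proof rests on three lemmas. In all three, $F$ satisfies the hypothesis of the theorem and $n>4$. Theorem \ref{gerzon} then gives $k\ge3$, $n-k\ge3$ and $w^2\le1/(k+1)$. Hence $w\le1/2$, with equality only for $(n,k)=(9,3)$. Put
$$\alpha=\arcsin w\le\frac\pi6,\qquad\beta=\frac\pi2+\alpha,\qquad\gamma=\frac\pi2-\alpha,\qquad\omega=e^{i\gamma}.$$
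The hypothesis says that we can write
$$T_{abc}=-e^{i\theta_{abc}},\qquad|\theta_{abc}|\le\beta .$$
The angle $\theta_{abc}$ is alternating in its indices, and (\ref{basic}) gives
\begin{equation}\label{pairsum}
\sum_{x\ne a,b}e^{i\theta_{abx}}=-\mu .
\end{equation}
The {\bf face angles} of a four-element set $\{a,b,c,x\}$ are $\theta_{abx},\theta_{bcx},\theta_{cax},\theta_{cba}$. Reordering the set permutes them and possibly negates all four. By (\ref{basic}) their sum is a multiple of $2\pi$. Borrowing a word from the theory of tournaments, we call the set a {\bf diamond} if this sum is not zero.

\begin{lem}\label{diamond}
Every triple lies in a diamond. Consequently, for all distinct $a,b,c$,
\begin{equation}\label{arc}
\frac\pi2-3\alpha=\gamma-2\alpha\le|\theta_{abc}|\le\gamma+2\alpha=\beta .
\end{equation}
\end{lem}

\begin{proof}
A face angle of a diamond has modulus at least $2\pi-3\beta=\pi/2-3\alpha$, so the first claim implies the second.

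Suppose that $\{1,2,3\}$ lies in no diamond, and let $\theta=\theta_{123}$. For each $x\ge4$, the point $u=(\theta_{12x},\theta_{23x},\theta_{31x})$ lies in the polygon
$$|u_1|,|u_2|,|u_3|\le\beta,\qquad u_1+u_2+u_3=\theta .$$
The vertices of this polygon are the permutations of $(\beta,-\beta,\theta)$. The function $\sum_r\log\cos(u_r/2)$ is strictly concave on it, and $2\cos^2(\beta/2)=1-w$. Therefore
\begin{equation}\label{concave}
\cos\frac\theta2+\sum_{r=1}^3\cos\left(u_r-\frac\theta2\right)=4\prod_{r=1}^3\cos\frac{u_r}2\ \ge\ 2(1-w)\cos\frac\theta2,
\end{equation}
with equality only at the vertices. By (\ref{pairsum}), for each $r$,
\begin{equation}\label{outside}
\sum_{x\ge4}e^{iu_r}=-\mu-e^{i\theta}.
\end{equation}
Sum (\ref{concave}) over $x$ and divide by $\cos(\theta/2)>0$. This gives $-3(\mu+1)\ge(n-3)(1-2w)$. By (\ref{param}) this is the same as $(1+w)(3-(n+3)w)\ge0$, so $w\le3/(n+3)$. In terms of $d=n-k$ it reads
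$$(9-d)\,n\ge15d+9 .$$
Hence $d\le8$, and for $d=3,\dots,8$ we get $n\ge9,14,21,33,57,129$ respectively. Theorem \ref{gerzon}, applied in dimension $d$, leaves
$$(n,k)\in\{(9,6),\ (16,12),\ (21,16),\ (25,20),\ (36,30)\}.$$

For the last four pairs we use the matrix $B'$ of (\ref{schur}). Write $y=\lambda_2$. Both $B'$ and $\overline{B'}$ are positive semidefinite, so $\sum_{a,b}(B'_{ab})^2=\operatorname{tr}(B'\overline{B'})\ge0$. Let $a\ne b$ and $X=\Re T_{1ab}$. Since $(X+1)(X-w)\le0$,
$$\Re\big((B'_{ab})^2\big)=2X^2-1+2X/y+y^{-2}\le2w-1+y^{-2}+2X(w-1+y^{-1}).$$
In each row the values of $X$ sum to $\mu$. It follows that
$$0\le(y-y^{-1})^2+(n-2)(2w-1+y^{-2})+2\mu(w-1+y^{-1}).$$
The four pairs have $y=\sqrt5,\ 5/2,\ \sqrt6,\ \sqrt7$, with $w=y/(n-1)$ and $\mu=y-1/w$. To three decimals the right side is $-0.215$, $-1.575$, $-3.108$ and $-7.294$, a contradiction in each case.

For $(n,k)=(9,6)$ we have $w=1/4=3/(n+3)$. Thus (\ref{concave}) is an equality for all six values of $x$, and each $u$ is a permutation of $(\beta,-\beta,\theta)$. Summing the imaginary parts of (\ref{outside}) over $r$ gives $6\sin\theta=-3\sin\theta$, so $\theta=0$. The matrix $G=I-Q/2$ has rank $3$, and after switching, $G_{\{1,2,3\}}=(I+J)/2$. Let $g_x=(G_{1x},G_{2x},G_{3x})^T$ and $z=e^{i\beta}$. After switching the indices $x\ge4$, each $2g_x$ is a permutation of $(z,1,1)$ or of $(\bar z,1,1)$. Since $G$ has rank $3$,
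$$G_{xx'}=g_x^*\,(2I-J/2)\,g_{x'} .$$
The six vectors $g_x$ are distinct, because $g_x=g_{x'}$ implies $G_{xx'}=G_{xx}=1$. So all six possibilities occur. Taking $2g_x=(\bar z,1,1)^T$ and $2g_{x'}=(z,1,1)^T$, and using $\Re z=-1/4$, we obtain
$$\frac12=|G_{xx'}|=\frac{|3z+4\bar z-4|}8\ge\frac{23}{32},$$
which is false.
\end{proof}

The one-sided hypothesis has now confined the angles to two arcs. The next lemma counts how many fall in each.

\begin{lem}\label{balance}
Let $a\ne b$.
\begin{enumerate}
\item If $n$ is even, then half of the angles $\theta_{abx}$ are positive and half are negative.
\item If $n$ is odd, then $p=1/(4w^2)$ is an integer. After possibly exchanging $a$ and $b$, the numbers $T_{abx}$ consist of $(n-3)/2$ copies of $\omega$, $(n-1)/2-p$ copies of $\bar\omega$, and $p$ copies of $\omega^3$.
\end{enumerate}
\end{lem}

\begin{proof}
Split the $n-2$ indices $x$ into a class of size $N_+$ on which $\theta_{abx}\ge0$ and a class of size $N_-$ on which $\theta_{abx}\le0$. Exchanging $a$ and $b$ if necessary, assume $\Delta=N_+-N_-\ge0$. By (\ref{arc}), $\cos(\theta_{abx}-\gamma)\ge\cos2\alpha=1-2w^2$ on the first class. Using (\ref{param}), (\ref{pairsum}) and $\cos\gamma=w$, we get
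$$1-(n-1)w^2=-\mu w=\sum_x\cos(\theta_{abx}-\gamma)\ge N_+(1-2w^2)-N_-=\Delta-(n-2+\Delta)w^2 .$$
This says that $(\Delta-1)(1-w^2)\le0$, so $\Delta\le1$.

If $n$ is even, then $\Delta=0$ by parity. Also $w<1/2$, so no angle vanishes, by (\ref{arc}).

If $n$ is odd, then $\Delta=1$ and equality holds in every term. On the second class $\theta_{abx}=\gamma-\pi$, so $T_{abx}=\omega$. On the first class $\theta_{abx}=\gamma\pm2\alpha$, so $T_{abx}$ is $\bar\omega$ or $\omega^3$. Let $\omega^3$ occur $p$ times. Since $\sum_xT_{abx}$ is real, $(p-1)\sin\gamma+p\sin3\gamma=0$. As $\sin3\gamma=(4w^2-1)\sin\gamma$, this gives $4pw^2=1$.
\end{proof}

Call a four-element set {\bf lopsided} if three of its face angles have one sign and the fourth has the other.

\begin{lem}\label{lopsided}
If $n$ is even, then $n\le2k$ and there is no lopsided set.
\end{lem}

\begin{proof}
The rows of $Q_0$ sum to $\mu$, so the matrix $B$ of (\ref{schur}) satisfies $B\one=0$. The off-diagonal entries of $\Re B$ are $\Re T_{1ab}-w\le0$. Hence $\Re B$ is the Laplacian of a graph on $n-1$ vertices with positive edge weights. Its rank is at most $2k-2$.

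Suppose $n>2k$. Then the graph is disconnected. If $v$ is the indicator vector of a component $C$, then $v^*Bv=v^T(\Re B)v=0$, so $Bv=0$. For a vertex $a\notin C$, the entries $B_{ab}$ with $b\in C$ are $\pm i\sqrt{1-w^2}$, and they sum to zero. So every component has even size. This is impossible because $n-1$ is odd. Thus $n\le2k$.

Now consider a lopsided set. The sum of its face angles has modulus less than $3\beta\le2\pi$, so it is zero. The three angles of equal sign therefore have moduli $u_1\le u_2\le u_3$ with
\begin{equation}\label{small}
u_1+u_2+u_3\le\beta .
\end{equation}
Together with (\ref{arc}) this forces $\alpha\ge\pi/10$, so $k(n-1)/(n-k)=w^{-2}<10.5$. As $k\ge n/2$ and $n-k\ge3$, the only possibilities are $n=2k\in\{6,8,10\}$. In these cases $\mu=0$, so $\sum_x\cos\theta_{abx}=0$ for every pair $\{a,b\}$. Each term of this sum is at least $-w$.

Let $n$ be $6$ or $8$. Then $\beta<117^\circ$, and we have $0\le u_1\le u_2$ and $u_1+2u_2\le117^\circ$. By concavity,
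$$\cos u_1+\cos u_2\ge\min\{2\cos39^\circ,\ 1+\cos58.5^\circ\}>1.52 .$$
But the two faces share a pair, and the sum for this pair gives $\cos u_1+\cos u_2\le(n-4)w\le4/\sqrt7<1.52$. This is a contradiction.

Let $n=10$, so that $w=1/3$. Call a triple \emph{small} if its angle has modulus less than $47^\circ$. Since $3\cos47^\circ>5w$, a pair lies in at most two small triples. By (\ref{arc}) and (\ref{small}), every lopsided set has $u_3\le7\alpha-\pi/2<47^\circ$. So it has three small faces, and it contains three pairs that each lie in two of these faces. Any one of these pairs determines the set. Hence there are at most $45/3=15$ lopsided sets, and they contain at most $60$ of the $120$ triples. Choose a triple $\{a,b,c\}$ lying in none of them, and let $\sigma$ denote the sign of $\theta$. Lemma \ref{balance} gives
$$\sum_{x\ne a,b,c}(\sigma_{abx}+\sigma_{bcx}+\sigma_{cax}+\sigma_{cba})=-3\sigma_{abc}-7\sigma_{abc}=\pm10 .$$
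Every summand on the left is $0$ or $\pm4$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $Q$ in standard form. If $n=4$, then $k=2$ and the rows of $Q_0$ sum to zero. This gives $q_{23}=-q_{24}=q_{34}=-\overline{q_{23}}$, so $Q=\widehat Q$. Conjugating by $\operatorname{diag}(i,1,1,1)$ shows that (1) holds. From now on $n>4$.

\medskip
\noindent\emph{Case 1: $n$ is even.} Let $\widehat T_{abc}=i\operatorname{sign}(\Im T_{abc})$. There is no lopsided set, so $\widehat T_{abc}=\widehat T_{abx}\widehat T_{bcx}\widehat T_{cax}$ for all distinct $a,b,c,x$. Taking $x=1$ shows that the $\widehat T_{abc}$ are the triple products of $\widehat Q$. By Lemma \ref{balance}, $\sum_x\widehat T_{abx}=0$ for all $a\ne b$. Thus $\widehat Q^2=(n-1)I$, and conjugation by $\operatorname{diag}(i,1,\dots,1)$ turns $\widehat Q$ into $iA$ for a skew conference matrix $A$.

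Next we show that $n=2k$. Otherwise $2k\ge n+2$ by Lemma \ref{lopsided}. Then $Y=\Im Q_0=-\Im B'$ has rank at most $2(n-k-1)\le n-4$, so $Yv=0$ for some unit vector $v\perp\one$. Let $S$ be the matrix of signs of $Y$. From $\widehat Q^2=(n-1)I$ we get $S^TS=(n-1)I-J$. Hence
$$\|S-Y\|\ge\|Sv\|=\sqrt{n-1}>2 .$$
On the other hand, (\ref{arc}) gives $w\cos\theta+\sqrt{1-w^2}\,|\sin\theta|\ge1-2w^2$ for each angle $\theta=\theta_{1ax}$. Summing over $x$,
$$\sum_x|Y_{ax}|\ge\sqrt{1-w^2}\sum_x|Y_{ax}|\ge(n-2)(1-2w^2)+\mu w=(n-3)(1-w^2)>n-4,$$
where the last step uses $w^2<1/(n-1)$. So all absolute row and column sums of $S-Y$ are less than $2$, and $\|S-Y\|<2$. This contradiction proves $n=2k$.

Now $\mu=0$, so $\delta=\arcsin\tau(F)\ge0$. All angles have modulus at most $\pi/2+\delta$. Since every triple lies in a diamond, they have modulus at least $\pi/2-3\delta$. Therefore $|q_{ab}-\widehat q_{ab}|\le3\delta$, and (1) holds.

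\medskip
\noindent\emph{Case 2: $n$ is odd and $p>1$}, where $p$ is the integer of Lemma \ref{balance}. The number $(\omega+\bar\omega)^2=1/p$ is not an algebraic integer, so $\omega$ is not a root of unity. Hence $T_{abc}=\omega^{e_{abc}}$ for unique integers $e_{abc}$, which are alternating in the indices. Put $e_{abc}=0$ when two indices coincide. By (\ref{basic}),
\begin{equation}\label{additive}
e_{abc}=e_{abx}+e_{bcx}+e_{cax}\qquad\text{for all }a,b,c,x .
\end{equation}
Define a skew-symmetric matrix $S$ by setting $s_{ab}=1$ if $e_{abx}=3$ for some $x$, and $s_{ab}=-1$ if $e_{abx}=-3$ for some $x$. By Lemma \ref{balance} exactly one of these occurs when $a\ne b$, and $\sum_xe_{abx}=(4p-1)s_{ab}$. Summing (\ref{additive}) over $x$ gives
$$n\,e_{abc}=(4p-1)(s_{ab}+s_{bc}+s_{ca}).$$
A triple with $e_{abc}=3$ has $s_{ab}=s_{bc}=s_{ca}=1$. Therefore $n=4p-1$. It follows that $w^2=1/(n+1)$, $n=2k-1$, $\mu=-2w$, and
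$$e_{abc}=s_{ab}+s_{bc}+s_{ca}.$$
Summing the last equation over $c$ shows that all row sums of $S$ are equal. As $S$ is skew-symmetric, they are zero.

The Seidel matrix $Q'=w(J-I+i\sqrt nS)$ has off-diagonal entries $\omega^{s_{ab}}$. So it has the same triple products as $Q$, and is switching equivalent to $Q$. In particular $(Q'+wI)^2=(n-1+w^2)I=n^2w^2I$. Since $SJ=JS=0$, this says $S^2=J-nI$, and (2) holds.

\medskip
\noindent\emph{Case 3: $n$ is odd and $p=1$.} Then $w=1/2$, $(n,k)=(9,3)$ and $\omega=e^{i\pi/3}$. By Lemma \ref{balance}, $T_{abc}=-\zeta^{f_{abc}}$ with $f_{abc}\in\mathbb{Z}_3$, and each pair lies in exactly one triple with $f_{abc}=0$. The Steiner triple system on nine points is unique, so we may identify the indices with $\mathbb{Z}_3^2$ and these triples with the affine lines.

If $\{a,b,c\}$ is a line and $x$ is not on it, then $f_{abx},f_{bcx},f_{cax}$ are nonzero and sum to zero by (\ref{basic}). Hence they are equal. The function $f^0_{abc}=\det(b-a,c-a)$ has the same property. Thus $f/f^0$ is a $\pm1$-valued function of unordered non-collinear triples, and it is unchanged when a vertex is replaced by the third point on a side through it. For triples $\{a,a+u,a+v\}$, this and the symmetry in $u,v$ allow us to replace $(u,v)$ by $(-u,v)$, $(u,-u-v)$ or $(v,u)$. These operations generate $GL_2(\mathbb{Z}_3)$, so $f/f^0$ is constant on the non-collinear triples through any one point. Any two points lie in such a triple, so $f/f^0$ is constant. Exchanging the two coordinates if necessary, $f=f^0$. By Example \ref{hesse}, (3) holds.
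\end{proof}

\begin{remark}\label{recover}
Theorem \ref{old} is a special case. A non-trivial $3$-uniform ETF has $\tau=\mu/(n-2)<w$, which rules out (2) and (3). Then (1) gives $\mu=0$, hence $\tau=0$, hence $Q=\widehat Q$. The converse is immediate from Proposition \ref{error}.
\end{remark}

\begin{cor}\label{optimal}
Let $2\le k\le n-2$.
\begin{enumerate}
\item If $n\ne2k$, then every equiangular $(n,k)$-frame satisfies
$$e_3^\infty(F)\ge\frac kn+2c_{n,k}\cos\left(\tfrac13\arccos w\right),$$
with equality exactly for the tournament frames and the Hesse frame.
\item An equiangular $(n,k)$-frame with $\tau\le w$ exists if and only if either $(n,k)=(9,3)$, or $n\in\{2k-1,2k\}$ and there is a skew Hadamard matrix of order $2k$.
\item For the sizes in (2), the ETFs that minimize $e_3^\infty$ are exactly the Hesse frame, the tournament frames and the skew conference frames, respectively.
\end{enumerate}
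\end{cor}

\begin{proof}
Combine Theorem \ref{main} with Proposition \ref{error} and Examples \ref{tournament} and \ref{hesse}. When $n=2k$ we always have $\tau\ge0$, with equality exactly for skew conference frames.
\end{proof}

One might hope that conclusion (1) of Theorem \ref{main} could be replaced by $Q=\widehat Q$, perhaps after lowering the threshold. The next example shows that no positive threshold achieves this in general.

\begin{exmp}\label{deform}
There are equiangular $(12,6)$-frames with $\tau$ positive and arbitrarily small. We use two negacirculant blocks, a variant of the two-circulant form studied in \cite{IJM}.

Let $h,t_1,\dots,t_6$ be real with $\sum t_j=0$. Put $z=e^{4ih}$ and $v_j=\varepsilon_je^{iht_j}$, where $\varepsilon=(1,1,1,-1,-1,-1)$ and the index of $v_j$ is read modulo $6$. Define sequences with $r_{j+6}=-r_j$ and $s_{j+6}=-s_j$ by
$$(r_0,\dots,r_5)=(0,z,1,-1,1,\bar z),\qquad s_0=1,\quad s_j=v_js_{j-1}.$$
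The $6\times6$ matrices $K=(r_{j-l})$ and $L=(s_{j-l})$ commute with each other and with their adjoints, and $K^*=-K$. So the Seidel matrix
$$Q=\begin{bmatrix}iK&L\\L^*&-iK\end{bmatrix}$$
satisfies $Q^2=11I$ exactly when $KK^*+LL^*=11I$. This amounts to
$$2\bar z-2+\sum_jv_j=0,\qquad1-2\bar z-z^2+\sum_jv_jv_{j+1}=0,\qquad2\bar z-2z+\sum_jv_jv_{j+1}v_{j+2}=0 .$$
All three equations hold at $h=0$. The left side of the third is purely imaginary, because $\prod v_j=-1$. Divide the three imaginary parts by $h$ and the first two real parts by $h^2$. We obtain five equations, analytic in $(h,t)$, for the five free coordinates of $t$.

At $h=0$ the imaginary parts give $t_1+t_2+t_3=4$, $t_2+t_5=0$ and $t_1+t_3+t_5=8$. These linear equations are independent, with solutions
$$t=(3+\xi,\,-2,\,3-\xi,\,-3+\eta,\,2,\,-3-\eta).$$
The real parts then give $\eta^2-\xi^2=16$ and $\xi\eta=23$, that is, $(\eta+i\xi)^2=16+46i$. This has a real solution $(\xi,\eta)$, at which the Jacobian is nonsingular. By the implicit function theorem there is an ETF for every small $h$, and it tends to a skew conference frame as $h\to0$. So $\tau\to0$. The first three indices have triple product $-i\bar z^2$, with real part $-\sin8h$. Thus $\tau>0$ for small $h<0$.
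\end{exmp}

We turn to the second extension of Theorem \ref{old}. The classification in \cite{HS} concerns $m_c$-uniform frames, so it assumes uniformity for each of $1,\dots,m$ erasures. In the non-degenerate range, the last of these conditions implies all the others.

\begin{thm}\label{onem}
Let $F$ be any $(n,k)$-frame. If $n-k<m\le n$, then $F$ is $m$-uniform, with $e_m^\infty(F)=1$. If $m\le n-k$ and $F$ is $m$-uniform, then $F$ is $m_c$-uniform. Consequently, for $m\le n-k$:
\begin{enumerate}
\item if $m=2$, then $F$ is $m$-uniform if and only if it is an ETF;
\item if $m=3$, then $F$ is $m$-uniform if and only if it is a skew conference frame or an equal norm frame with $k=1$;
\item if $m\ge4$, then $F$ is $m$-uniform if and only if it is an equal norm frame with $k=1$.
\end{enumerate}
\end{thm}

For real frames, (2) and (3) can also be deduced from the structure theorem for locally singular matrices of Blekherman, Dey, Shu and Sun \cite[Theorem 2.3]{BDSS}. As in that paper, we work with a matrix whose $m\times m$ compressions are positive semidefinite and singular. The case $R=\emptyset$ of identity (\ref{minors}) below is the familiar sum of principal minors used there, and it yields the Jacobi polynomials that appear in \cite{MSS}.

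\begin{proof}
If $|S|>n-k$, the range of $P$ contains a nonzero vector supported on $S$, so $\|P_S\|=1$.

Now let $m\le n-k$, and suppose $\|P_S\|=\lambda$ whenever $|S|=m$. Clearly $\lambda>0$. Also $\lambda<1$, since the principal minors of $I-P$ of order $m$ have sum $\binom{n-k}m>0$. Put $M=\lambda I-P$. Its compressions of order at most $m$ are positive semidefinite, and those of order $m$ are singular. For $0\le t\le\min\{k,m\}$ define the polynomial
$$g_t(z)=(1+\lambda z)^{n-k-t}\big(1-(1-\lambda)z\big)^{k-t}.$$
We claim that, for every set $R$ of size $t$,
\begin{equation}\label{minors}
\sum_{S\supseteq R}z^{|S|-t}\det M_S=g_t(z)\det\big(M_R-\lambda(1-\lambda)zI\big).
\end{equation}
The left side is the determinant of the matrix whose rows in $R$ come from $M$ and whose other rows come from $I+zM$. For small $z$, multiplying this matrix on the right by $(I+zM)^{-1}$ shows that its determinant is $g_0(z)\det\big((M(I+zM)^{-1})_R\big)$. A check on the two eigenspaces of $M$ gives
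$$M(I+zM)^{-1}=\frac{M-\lambda(1-\lambda)zI}{(1+\lambda z)(1-(1-\lambda)z)},$$
and (\ref{minors}) follows.

Next, for $1\le t\le\min\{k,m\}$, the coefficients of $g_t$ in degrees $0,\dots,m-t$ are positive. To see this, note that $g_0(z)=\det(I+zM)$ has nonnegative coefficients up to degree $m$. Suppose $g_{t-1}$ has nonnegative coefficients up to degree $m-t+1$. Its constant term is $1$, so
$$(1+\lambda z)g_t(z)=g_{t-1}(z)\sum_{j\ge0}(1-\lambda)^jz^j$$
has positive coefficients up to that degree. Writing $g_t=\sum h_jz^j$, we have $h_j+\lambda h_{j-1}>0$ for $1\le j\le m-t+1$. If $h_j\le0$ for some $1\le j\le m-t$, then $\lambda h_{j-1}>|h_j|$ and $h_{j+1}>\lambda|h_j|$. So $h_{j-1}h_{j+1}>h_j^2$. This contradicts Newton's inequalities, because $g_t$ has only real roots.

We now show by induction on $t\le m$ that $\det P_R$ is the same for all $R$ of size $t$. For $t>k$ it is zero. For $t\le k$, compare the coefficients of $z^{m-t}$ in (\ref{minors}). On the left we get zero. The determinant on the right is the characteristic polynomial of $P_R$ evaluated at $\lambda-\lambda(1-\lambda)z$. By induction, all coefficients of this characteristic polynomial are independent of $R$, except possibly the constant term $(-1)^t\det P_R$. That term is multiplied by the coefficient of $z^{m-t}$ in $g_t$, which is not zero. So it too is independent of $R$.

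Thus, for each $t\le m$, all $t\times t$ compressions of $P$ have the same characteristic polynomial, and $F$ is $m_c$-uniform. This proves (1). Equal norm frames with $k=1$ are $m$-uniform for every $m$, so (2) follows from Remark \ref{recover}.

Finally let $m\ge4$ and $k\ge2$. Then $F$ comes from a skew conference matrix $A$ of order $n=2k\ge8$, and all principal minors of $A$ of order $4$ are equal. Each is the square of a Pfaffian $\pm1\pm1\pm1$, so it is $1$ or $9$. The characteristic polynomial of $A$ is $(x^2+n-1)^{n/2}$, so their mean is
$$\binom{n/2}2(n-1)^2\Big/\binom n4=\frac{3(n-1)}{n-3}.$$
For $n\ge8$ this lies strictly between $1$ and $9$, which proves (3).
\end{proof}

We close with the geometric meaning of Theorem \ref{main}. Scale the vectors of a non-trivial ETF to unit length. Three of them span a parallelepiped whose squared volume, that is, whose Gram determinant, is $1-3w^2+2w^3\Re T_{abc}$. In these terms, \cite{HS} says that all the volumes agree only for skew conference frames. Theorem \ref{main} needs only a bound on the largest one. If no squared volume exceeds $(1-w^2)(1-2w^2)$, then either the frame is the Hesse frame, or it has $2k-1$ or $2k$ vectors and determines a skew Hadamard matrix of order $2k$.

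\end{document}
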